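# The Exponent of Detecting Critical Nodes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The CRITICAL NODE PROBLEM asks for $k$ nodes of an $n$-node graph whose deletion leaves the fewest connected pairs. Arulselvan, Commander, Elefteriadou and Pardalos proved that its recognition version is NP-complete. We sharpen this to matching bounds on the exponent of the running time. For every fixed $k\ge2$ we solve the problem on all graphs in time $O(n^{\omega k/6+O(\log k)})$, where $\omega<2.372$ is the matrix multiplication exponent. Exhaustive search takes $n^{k+O(1)}$ time. Under the $k$-Clique Hypothesis the coefficient $\omega/6<0.396$ is optimal, even on sparse bipartite graphs. For every fixed treewidth $w$ we solve the problem in time $O(n^{w+6})$. Under the Strong Exponential Time Hypothesis, for $w\ge14$ and $\varepsilon>0$, time $O(n^{w-13-\varepsilon})$ is impossible, even on planar graphs of maximum degree three and cutwidth at most $w$.

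## 1. INTRODUCTION

In the CRITICAL NODE PROBLEM (CNP) we may delete $k$ nodes of a graph, and we want as few pairs as possible to remain joined by a path. The problem models the choice of people to vaccinate or of routers to protect. Arulselvan et al. [6] showed that its recognition version is NP-complete. It is nevertheless polynomial when the budget $k$ or the width of the graph is fixed, and NP-completeness says nothing about the degree of the polynomial. That degree is the subject of this paper.

For a fixed budget, exhaustive search takes $n^{k+O(1)}$ time. Hermelin et al. [14] proved W[1]-hardness and excluded the exponent $o(k)$ under the Exponential Time Hypothesis (ETH). Exponents of order $\sqrt k$ are known for related deletion problems on planar graphs [18]. On general graphs we know of no earlier algorithm for the CNP with exponent $(1-\varepsilon)k$.

For treewidth $w$, Addis et al. [2] gave an $n^{O(w)}$ algorithm. Agrawal et al. [3] proved W[1]-hardness for the parameter $k+w$. Knop et al. [15] extended this to more restrictive parameters and gave an $n^{O(2^w)}$ algorithm for clique-width $w$. They asked whether these two algorithms are optimal.

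Our main result is that, under the $k$-Clique Hypothesis, the exponent for budget $k$ is $(\omega/6+o(1))k$. The lower bound (Theorem 1) is a size-efficient variant of the reduction in [14]. The substance lies in the unconditional algorithm that matches it (Theorem 3).

We also answer both questions of Knop et al. Under the Strong Exponential Time Hypothesis (SETH), the exponent for treewidth $w$ lies between $w-13$ and $w+6$, and the lower bound holds on planar graphs of maximum degree three (Theorems 2 and 4). Given a clique-width expression with $w$ labels, the exponent $O(2^w)$ drops unconditionally to $w+5$.

Several earlier ideas are used. The algorithm draws on:

- unbreakable tree decompositions and the colouring of their bags [11, 12];
- minimum cuts as a measure of progress [10], and a node analogue of the three-set inequality for edge cuts [17];
- the reduction of clique-like problems to matrix products [19, 20], with the usual split into high and low degrees [5, 13].

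The width lower bound forces components to have nearly equal sizes, as in [6, 15, 18]. It packs many bits into one number, as in [16], and its intermediate problem is related to the planar orientation problems of [8].

Section 2 defines the problem and proves the lower bounds. Section 3 gives the algorithm for a fixed budget, and Section 4 the algorithm for a fixed width. Section 5 concludes.

## 2. PROBLEM DEFINITION

For $S\subseteq V$ let $f(S)=\sum_C\binom{|C|}2$, where $C$ ranges over the components of $G-S$. The CNP minimizes $f(S)$ subject to $|S|\le k$. Its recognition version, which is clearly in NP, is the following.

**K-CRITICAL NODE PROBLEM (K-CNP)**
INPUT: An undirected graph $G=(V,E)$ with $n$ nodes, and integers $k$ and $K$.
QUESTION: Is there a set $S\subseteq V$ with $|S|\le k$ and $f(S)\le K$?

Let $e(k)$ be the infimum of all $\alpha$ such that instances with budget $k$ can be solved in time $O(n^\alpha)$. Let $\kappa(k)$ be the corresponding exponent for detecting a $k$-clique. It is known that $\kappa(k)\le\omega k/3+O(1)$ [19]. The *$k$-Clique Hypothesis* (see [1]) states that $\kappa(k)/k\to\omega/3$.

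The primal graph of a CNF formula joins two variables when they share a clause. The *pw-SETH* states that for no $\varepsilon>0$ can satisfiability of $\varphi$ be decided in time $2^{(1-\varepsilon)p}|\varphi|^{O(1)}$, given a path decomposition of this graph of width $p$. It is implied by SETH [16].

The cutwidth of a graph is the minimum, over orderings of its nodes, of the largest number of edges leaving a prefix. It is at least the pathwidth, and hence at least the treewidth. We write $N(A)$ and $N[A]$ for open and closed neighbourhoods. In running times for the CNP, multiplicative constants may depend on the fixed $k$ or $w$, while constants in exponents are absolute.

### 2.1. Computational Complexity for a Fixed Budget

**Theorem 1.** *The K-CNP is NP-complete on bipartite 2-degenerate graphs. Already on these graphs, $e(k)\ge\kappa(k)/2$ for all $k\ge2$.*

*Proof.* Let $F$ be an instance of $k$-Clique with $N\ge k^2+2$ nodes. Start with $V(F)$ and no edges. For each pair of nodes add a new node adjacent to both, and add a second such node if the pair is an edge of $F$. The resulting graph $G$ is bipartite and 2-degenerate, and has $n\le N^2$ nodes.

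Any two original nodes are joined by $N-1>k$ internally disjoint paths. So for $|S|\le k$, the graph $G-S$ consists of one large component and the isolated new nodes whose two neighbours lie in $S$. There are at most $k(k-1)$ of the latter, with equality exactly when $S$ is a $k$-clique of $F$. Hence $f(S)\le\binom{n-k^2}2$ exactly when $S$ is a $k$-clique. ∎

### 2.2. Computational Complexity for a Fixed Width

A *paired system* is a system of linear equations in 0/1 variables with the following form. Each left side is a sum of literals $u$ or $1-u$ with positive integer coefficients, and each right side is a nonnegative integer. Every variable occurs exactly twice, once as $u$ and once as $1-u$. We regard the equations as nodes and the variables as edges of a multigraph, with loops allowed.

**From a formula to a paired system.** Take a formula with $m\ge2$ clauses, a path decomposition with bags of size at most $p$, and an integer $d\ge1$. Put $b=\lceil p/d\rceil$ and $P=db$.

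Choose for each clause a bag containing its variables. Number the clauses $C_1,\dots,C_m$ in the order of their bags $V_1,\dots,V_m$. Each variable lies in an interval of these bags. We can therefore assign the variables to *rows* $1,\dots,P$ so that those in one bag have different rows. Divide the rows into $d$ blocks of $b$ consecutive rows.

For each *cell* $(i,j)$, where $1\le i\le P$ and $1\le j\le m$, introduce variables $x_{ij}$ if $j>1$, $y_{ij}$ if $j<m$, and $h_{ij}$ if $i<P$. Set $h_{0j}=0$ and $h_{Pj}=1$. The cell is *consistent* if some bit $\xi$ satisfies:

1. $\xi=x_{ij}$, if row $i$ holds the same variable in $V_{j-1}$ and $V_j$;
2. $y_{ij}=\xi$, if $j<m$;
3. $h_{ij}=1$ exactly when $h_{i-1,j}=1$ or row $i$ holds a variable of $V_j$ whose value $\xi$ satisfies $C_j$.

The bits $\xi$ carry an assignment along the rows, and column $j$ evaluates $C_j$. So the formula is satisfiable exactly when all cells can be made consistent with $x_{i,j+1}=y_{ij}$ throughout.

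For each block $I$ and each $j<m$ write the *transfer equation*
$$\sum_{i\in I}2^{i-\min I}\big(y_{ij}+(1-x_{i,j+1})\big)=2^b-1. \tag{1}$$
For a cell put $v=x_{ij}+2(1-y_{ij})+4(1-h_{i-1,j})+8h_{ij}$, omitting the terms that contain no variable. The value of $v$ determines these variables. Let $R\subseteq\{0,\dots,15\}$ be the set of values for which the cell is consistent. With new variables $u_\rho$, write the *cell equation*
$$v+\sum_{\rho\in R}\big((32-\rho)u_\rho+(1-u_\rho)\big)=31+|R|. \tag{2}$$

**Lemma 1.** *Equations (1) and (2) form a paired system with a planar multigraph. The system is solvable if and only if the formula is satisfiable.*

*Proof.* Each variable visibly occurs once in each polarity. By uniqueness of binary expansions, (1) says that $x_{i,j+1}=y_{ij}$ for $i\in I$. Equation (2) reads $v+\sum_\rho(31-\rho)u_\rho=31$. Since $v\le15$ and $31-\rho\ge16$, it holds exactly when a single $u_\rho$ equals 1 and $v=\rho$.

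Draw the cells as a grid, with the $h$-edges vertical. Place each transfer equation between its two columns, within the horizontal strip of its block. Draw each loop $u_\rho$ with its two ends consecutive. No edges cross. ∎

**From the paired system to a graph.** Double all equations, so that the coefficients are even. Let $B$ be three times the sum of all coefficients and right sides, and put $L=100B$. Build $G$ as follows.

- An equation with $r$ literals and right side $t$ becomes a path with $r$ nodes, its *spine*. These nodes represent the literals in their cyclic order in the drawing. A path with $L-t-r$ nodes, the *tail* of the equation, is attached to the first spine node.
- A literal with coefficient $a$ becomes a *switch*. This is a cycle consisting, in order, of a node $\alpha$, then $a-1$ further nodes, then nodes $\beta,\gamma,\delta$. Join $\alpha$ to the spine node of the literal. Attach a pendant path with $L$ nodes to each of $\gamma$ and $\delta$.
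- For a variable whose literals have coefficients $a$ and $a'$, join the nodes $\beta$ of its two switches through a *middle path* with $L-(a+a')/2$ nodes. The two cycles and their five paths form the *wire* of the variable.

The graph is planar and has maximum degree three. Call the tails, pendant paths and middle paths *long*, and let $c$ be their number. Each has between $L-B$ and $L$ nodes, and at most $B$ nodes lie on no long path. Therefore
$$n=O\big((Pm)^2\,2^b\big). \tag{3}$$
Let $k$ be four times the number of variables, so that $k\le B$. Put $N=n-k$ and
$$\Delta=\sum_{\text{variables}}\Big(2+\frac{(a-a')^2}4\Big)\le B^2,\qquad K=\Big\lfloor\frac{\Delta+2LN-cL^2-N}2\Big\rfloor .$$

**Lemma 2.** *The system is solvable if and only if $(G,k,K)$ is a yes-instance.*

*Proof.* Deleting more nodes never increases $f$, so we consider sets with $|S|=k$. If $\sigma_i$ are the component sizes, then $f(S)\le K$ is equivalent to
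$$\sum_i\sigma_i^2\le\Delta+2LN-cL^2. \tag{4}$$
Call $S$ *regular* if on each switch it consists of $\{\beta,\delta\}$ (the switch is *on*) or of $\{\alpha,\gamma\}$ (the switch is *off*).

A regular set leaves exactly $c$ components, so (4) becomes $\sum_i(\sigma_i-L)^2\le\Delta$. The two pendant paths of a switch together contribute 1 to this sum. A middle path contributes $(a-a')^2/4$ if exactly one of its switches is on, and the larger amount $(a+a')^2/4$ otherwise. An equation contributes $(\sum_{\text{on}}a-t)^2$. Thus a regular set satisfies (4) exactly when the switches that are on are the true literals of a solution.

It remains to show that every $S$ satisfying (4) is regular. Call a component *large* if it meets a long path. A *unit* is a wire or a tail, so there are $c-k$ units.

We claim that a unit with $s$ deleted nodes, taken by itself, has at most $1+s$ large components. This is clear for a tail. In a wire, delete the cycle nodes first. Deleting $r$ nodes of a cycle divides its three paths into at most $1+r$ connected groups, and for $r=1$ equality requires deleting $\beta$, $\gamma$ or $\delta$. The two cycles share the middle path, so $r$ and $r'$ deletions on them give at most $1+r+r'$ groups. Each further deletion on a long path adds at most one large component. This proves the claim.

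Hence $G-S$ has at most $c$ large components. List their sizes as $\sigma_1,\dots,\sigma_c$, adding zeros if necessary. Their sum is at least $N-B$, so (4) gives
$$\sum_{i=1}^c(\sigma_i-L)^2\le\Delta+2LB\le201B^2 .$$
Thus $85B<\sigma_i<115B$ for all $i$. In particular there are exactly $c$ large components, and all the preceding counts are tight. So no spine node is deleted, no component meets long paths of two units, and the long paths of a unit with $s$ deletions meet exactly $1+s$ components.

For a tail these components have total size at most $101B$, which forces $s=0$. For a wire their total size lies between $494B$ and $501B$, which forces $s=4$. Since spines and tails are intact, a surviving node $\alpha$ is connected to no long path of a wire.

Suppose a cycle has at most one deleted node. By tightness this node, if present, is $\beta$, $\gamma$ or $\delta$. The rest of the cycle is then connected to $\alpha$. So for each survivor among $\beta,\gamma,\delta$, the adjacent end of its long path is deleted. The cycle and its three adjacent path ends therefore contain at least three deleted nodes. The other cycle and its path ends contain at least two, which contradicts $s=4$.

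Each cycle thus has exactly two deleted nodes, and the long paths are intact and lie in different components. The survivors among $\alpha,\beta,\gamma,\delta$ are then pairwise disconnected. Two deletions leave at most two arcs of the cycle, so the deleted pair is $\{\alpha,\gamma\}$ or $\{\beta,\delta\}$. ∎

**Lemma 3.** *The spines can be chosen so that $G$ has cutwidth at most $d+13$.*

*Proof.* Let each transfer spine run through its $y$-literals from top to bottom and then through its $x$-literals from bottom to top. On a cell spine keep the two literals of each $u_\rho$ consecutive.

The *packet* of cell $(i,j)$ consists of its tail and spine, the wires of $x_{ij},y_{ij},h_{ij}$ and of its variables $u_\rho$, and the transfer spine nodes of $x_{ij}$ and $y_{ij}$ with any attached tail. The packets partition $V$. Order them column by column, from top to bottom.

Vertically adjacent packets are joined by at most three edges. The only other edges between packets join $(i,j)$ to $(i,j+1)$, where $i$ is the last row of a block, and there is one for each such pair. So at most $6+(d+1)$ edges between packets leave any prefix.

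Order a wire as follows: the pendant path of $\delta$, then $\delta$, $\gamma$, the pendant path of $\gamma$, the arc from $\alpha$ to $\beta$, the middle path, and the second switch in reverse. At most three wire edges leave any prefix.

Within a packet, list the tail and then the spine. Insert each wire after the first spine node joined to it, followed by its transfer spine node and tail, if any. The packet edges leaving a prefix are at most three wire edges, two edges joining that wire to spines, and one spine edge. The total is at most $d+13$. ∎

We can now prove the second lower bound.

**Theorem 2.** *Assume the pw-SETH (in particular, it suffices to assume SETH). For every fixed $w\ge14$ and $\varepsilon>0$, the K-CNP cannot be solved in time $O(n^{w-13-\varepsilon})$ on planar graphs of maximum degree three and cutwidth at most $w$, even if a witnessing ordering is given.*

*Proof.* Apply Lemmas 1–3 with $d=w-13$. By (3), $n\le2^{p/d}|\varphi|^{O(1)}$, and the graph can be built within a bound of the same form. An $O(n^{d-\varepsilon})$ algorithm would decide $\varphi$ in time $2^{(1-\varepsilon/d)p}|\varphi|^{O(1)}$, plus the construction time. For $d\ge2$ this contradicts the hypothesis. For $d=1$ we answer each query to the adjacency lists in time $|\varphi|^{O(1)}$ from the path lengths, without building the graph, and obtain the same contradiction. ∎

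## 3. ALGORITHM FOR DETECTING CRITICAL NODES

Throughout this section $k$ is fixed. Deleted nodes interact in two ways. They may jointly cut pieces off a highly connected part of the graph, and Lemma 4 handles this with exponent $\omega k/6$. They may also shift nodes between several large components, and Lemmas 5 and 6 handle this with exponent $k/3$. The algorithm is arranged so that the two running times add instead of multiplying.

### 3.1. Sums of Sparse Products

**Lemma 4.** *Fix $j$. Consider $j$ variables over a domain of size at most $m$, and a constant number of factors with values in a commutative $\mathbb Q$-algebra. Each factor depends on some of the variables and is nonzero on at most $m$ listed tuples. The sum, over all assignments, of the product of the factors can be computed with $O(m^{\omega j/6+O(\log(j+2))})$ operations.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. If a factor has three or more variables, substitute each of its nonzero tuples in turn. This costs a factor $m$ and removes at least three variables, which suffices because $\omega/6\ge1/3$.

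So assume that every factor has at most two variables. The binary factors define a graph $\Pi$ on the variables. We may assume that $\Pi$ is connected, since the sum factorizes over its components.

Call a value *heavy* if it occurs in more than $\sqrt m$ nonzero tuples of binary factors, and *light* otherwise. There are $O(\sqrt m)$ heavy values. Split the sum into $2^j$ cases according to which variables take heavy values, and enforce each case by unary factors. A *light component* is a component of the subgraph of $\Pi$ induced by the light variables.

*Case 1: there is a heavy variable, and the light components cannot be matched to distinct adjacent heavy variables.* By Hall's theorem, some family of more than $r$ light components has exactly $r$ heavy neighbours. Here $r\ge1$, because $\Pi$ is connected. Enumerate the $O(m^{r/2})$ assignments to these neighbours. Each component of what remains of $\Pi$ avoids at least $r$ members of the family, so it has at most $j-2r$ variables. Induction applies, since $r/2\le2r\omega/6$.

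*Case 2: there is such a matching, or there is no heavy variable.* Form a rooted spanning forest of $\Pi$ by hanging a spanning tree of each light component below its matched heavy variable. Unmatched heavy variables are isolated roots. If there is no heavy variable, take any rooted spanning tree. List the trees one after another, each in preorder with the largest child subtree last. Cut the list into three intervals of length at most $\lceil j/3\rceil$.

The variables of an interval $I$ have at most $1+\log_2j$ parents outside $I$. Indeed, each such parent is an ancestor of the first variable $v$ of $I$. Unless it is the parent of $v$, it has $v$ in a child subtree other than its last, and that subtree has at most half the size of its own.

Enumerate the values of these outside parents, and then go through $I$ in order, always respecting the types heavy and light. In a nonzero term:

- a variable with a light parent has at most $\sqrt m$ possible values, given the value of that parent;
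- a heavy root and its only child have $O(m)$ possible pairs of values;
- a heavy variable without a child in $I$ has $O(\sqrt m)$ possible values.

At most one variable of $I$, its first, is not covered by these rules, and it has at most $m$ values. We obtain a list of $O(m^{j/6+O(\log(j+2))})$ distinct assignments to $I$, which contains the restriction of every nonzero term.

Each factor involves at most two intervals. The sum is therefore the trace of $M_{12}M_{23}M_{31}$, where the matrices are indexed by the three lists and each factor is multiplied into the entries of one matrix. Matrix multiplication with exponent $\omega+1/j$ gives the bound. ∎

### 3.2. Pieces That Touch at Most Two Components

A *labelling* of a node set $Z$ in a graph $H$ marks some nodes of $Z$ as deleted and partitions the others into *classes*. A set $S$ *induces* the labelling in which $S\cap Z$ is deleted and the classes are given by the components of $H-S$. A component of $H-Z$ *sees* a class if it has a neighbour in that class.

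**Lemma 5.** *Given a graph $H$ with $O(n)$ nodes and a set $Z_0$ of constant size, one can list in time $O(n^{O(1)})$ a constant number of labelled sets $Z\supseteq Z_0$ with $|Z|\le|Z_0|+9k^3$ and with the following property. For every $S$ with $|S|\le k$, some listed $Z$ carries the labelling induced by $S$, and every component of $H-Z$ sees at most two of its classes.*

*Proof.* We describe a process that starts with $Z=Z_0$ and uses $S$ only through the labelling it induces on the current $Z$.

Call a component $D$ of $H-Z$ *bad* if it sees at least three classes. Form $D^+$ from $H[D]$ by adding one terminal for each class seen. This terminal is adjacent to the nodes of $D$ that have a neighbour in the class. An *$a$-cut* is a subset of $D$ that separates terminal $a$ from all other terminals in $D^+$. Let $\lambda_a(D)$ be the minimum size of an $a$-cut. Since $D$ is connected and $S\cap D$ is an $a$-cut,
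$$1\le\lambda_a(D)\le|S\cap D|.$$
Choose three classes $a,b,c$ maximizing $\lambda_a+\lambda_b+\lambda_c$, and denote the maximum by $\mu(D)$.

By the standard submodularity argument, a flow computation finds a minimum $a$-cut $Y_a$ that is farthest from $a$. That is, if $A$ is the component of $a$ in $D^+-Y_a$, then $Y_a=N(A)$ and every minimum $a$-cut lies in $A\cup Y_a$. Define $Y_b,B$ and $Y_c,C$ likewise. We claim that
$$A\cap B\cap C=\emptyset. \tag{5}$$

Put $A'=A\setminus(N[B]\cup N[C])$, and define $B'$ and $C'$ symmetrically. Then $a\in A'$, and $N(A')$ is an $a$-cut. Every node of $N(A')$ lies in $N[A]$, lies outside $B\cup C$, and belongs to $Y_a\cup Y_b\cup Y_c$.

Let $t(v)$ count the sets among $Y_a,Y_b,Y_c$ that contain $v$, and let $t'(v)$ count those among $N(A'),N(B'),N(C')$. If $v$ is in none of $A,B,C$, then $v\in N(A')$ implies $v\in Y_a$, and similarly for $b$ and $c$. So $t'(v)\le t(v)$. If $v$ is in exactly one of $A,B,C$, then $t'(v)\le\min(1,t(v))$. If it is in at least two, then $t'(v)=0$. Minimality of the three cuts gives $\sum t'\ge\sum t$, and hence $t'=t$ everywhere.

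Suppose (5) fails. The set $A$ is connected and contains $a\notin B$, so some $v\in A$ outside $A\cap B\cap C$ has a neighbour in that intersection. Then $v\in N[B]\cap N[C]$. If $v\in B\cup C$, then $t(v)=1$ and $t'(v)=0$. Otherwise $t(v)=2$ and $t'(v)\le1$. Both are impossible, which proves (5).

In one round of the process, we add $Y_a\cup Y_b\cup Y_c$ to $Z$ for every bad $D$. This adds at most $3k$ nodes in total, and components that were not bad are unaffected. We show that each new bad component $D'\subseteq D$ satisfies
$$|S\cap D'|<|S\cap D|\quad\text{or}\quad\mu(D')>\mu(D). \tag{6}$$

Assume $S\cap D\subseteq D'$. Take any path through $D$ from class $a$ to another class. Its nodes outside $D'$ are undeleted, so two consecutive such nodes lie in the same component of $H-S$. The path therefore has a subpath through $D'$ from class $a$ to another class of the new labelling. It follows that $D'$ sees $a$ and that every $a$-cut of $D'$ is an $a$-cut of $D$. The same holds for $b$ and $c$, so none of $\lambda_a,\lambda_b,\lambda_c$ decreases.

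If $\lambda_a$ does not increase, then $D'$ contains a minimum $a$-cut of $D$. Since $D'$ is connected and avoids $Y_a$, this gives $D'\subseteq A$. By (5) this cannot happen for all of $a,b,c$. This proves (6).

As $\mu\le3k$, no bad component remains after $3k^2$ rounds. The algorithm tries every labelling in every round. It abandons a branch that adds more than $3k$ nodes in a round or exceeds $3k^2$ rounds. ∎

For the recursion we use graphs with at most three distinguished nodes, called *ports*. From now on $n$ counts the nodes that are not ports.

A *division* consists of a deleted set $S$ containing no port and a partition of the remaining nodes into parts. No edge may join two parts, and no part may contain two ports. Parts need not be connected. The *profile* of a division records:

- the number $|S|$;
- for each port, the number of non-port nodes in its part, called the *size* of that port;
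- the *cost* $\sum_Q\binom{|Q|}2$, summed over the parts $Q$ without a port.

A set $S$ is *feasible* if, together with the components of $H-S$, it forms a division. The *profile of $S$* is the profile of this division. A *table* is any set of profiles of divisions, so it has $n^{O(1)}$ entries. It is *$k$-complete* if it contains the profile of every feasible $S$ with $|S|\le k$. Let $T_k(n)$ bound the time to compute a $k$-complete table for graphs with two ports and at most $n$ other nodes.

**Lemma 6.** *Let $H$ have at most three ports, all contained in a set $Z_0$ of constant size. In time $O(n\,T_{\lfloor k/2\rfloor}(n)+n^{k/3+O(1)})$ one can compute a table that contains the profile of every feasible $S$ with $|S|\le k$ and with at most $k/2$ nodes in each component of $H-Z_0$.*

*Proof.* Apply Lemma 5. Keep a labelled set $Z$ only if:

- the ports are undeleted and in different classes;
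- no edge joins two classes;
- each component of $H-Z$ sees at most two classes, and at most $k$ components see two.

For each $S$ in the statement, the labelled set promised by Lemma 5 is kept, since a component that sees two classes must meet $S$.

For each component $D$ of $H-Z$, replace each class it sees by a port adjacent to the neighbours of that class in $D$. Compute a $\lfloor k/2\rfloor$-complete table for this graph. If $D$ sees fewer than two classes, add isolated ports and retain the profiles in which these have size zero.

Any choice of one division for each $D$ gives a division of $H$, by uniting each class with the corresponding port parts. For the labelling induced by $S$, the profiles of the sets $S\cap D$ give the profile of $S$. So it suffices to compute all profiles obtainable by such choices.

Form a multigraph on the classes, with one edge for each $D$ that sees two of them. Repeatedly set aside a class of current degree at least three. At most $k/3$ classes are set aside, and the rest form paths and cycles.

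Visit the remaining classes along these paths and cycles. At a class $a$, incorporate one at a time the tables of all unprocessed components that see $a$. If $a$ has no port, add the number of pairs in its completed part to the cost and forget its size. Finally incorporate all remaining components, and finish the classes set aside in the same way.

This dynamic program stores the number of deletions, the cost, and the sizes of at most $k/3+6$ classes. These are the classes set aside, those with ports, and at most three on the current path or cycle. It therefore takes $O(n^{k/3+O(1)})$ time. ∎

### 3.3. The Procedure

We use the following theorem of Cygan et al. A *separation* is a pair $(A,B)$ of sets covering all nodes, with no edge between $A\setminus B$ and $B\setminus A$. Its order is $|A\cap B|$.

**Lemma 7** ([11, 12]). *For every $k$ there is a number $q$ such that one can compute, in time $O(n^{O(1)})$, a tree decomposition of a given $n$-node graph with two properties. Adjacent bags share at most $q$ nodes. For every bag $X$ and every separation $(A,B)$ of order at most $k$, either $|A\cap X|\le q$ or $|B\cap X|\le q$.*

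Let $H$ have ports $p_1,p_2$. Add both ports to every bag and increase $q$ by two. For each bag $X$, every component of $H-X$ has at most $q$ neighbours. Put $q'=(k+3)q+2$.

By perfect hashing [4], we can construct $O(n^{O(1)})$ colourings of $X$ with red, green and blue such that every colouring of at most $q'$ nodes extends to one of them. We discard those in which a port is blue or both ports are green.

Fix a bag $X$ and a colouring. A *region* is a component of the graph obtained from $H$ by removing the green and blue nodes. A region $W$ is *small* if $|N[W]\cap X|\le q'$. Let $J_W$ be the set of its blue neighbours.

For a small region, form $H_W$ from $H[W]$ by adding a new port $*$, adjacent to the nodes that have a green neighbour. Apply Lemma 6 to $H_W$ with $Z_0=(W\cap X)\cup\{*\}$. Encode the resulting table as a polynomial $g_W$ in $z_1,\dots,z_6$, with one monomial for each profile. The six exponents are:

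1. the number of deletions;
2. the number of non-port nodes of $W$ outside the part of $*$, deleted nodes included;
3. the size of $p_1$, or zero if $p_1\notin W$;
4. the size of $p_2$, or zero if $p_2\notin W$;
5. the cost;
6. the number of ports among $p_1,p_2$ that lie in $W$.

Define
$$\Phi=\sum_{J\text{ blue},\ |J|\le k}(z_1z_2)^{|J|}\prod_{W\text{ small},\ J_W\subseteq J}g_W. \tag{7}$$

Call a monomial of $\Phi$ *admissible* if its exponent of $z_1$ is at most $k$ and its exponent of $z_6$ is the number of red ports. We read it as a profile of $H$. The exponents of $z_1,z_3,z_4,z_5$ give the number of deletions, the sizes of the red ports and the cost. Let $\ell$ be the exponent of $z_2$. If there is a green port, its size is $n-\ell$. Otherwise we add $\binom{n-\ell}2$ to the cost. Figure 1 summarizes the procedure.

```
procedure Table(H, k)
1  if k = 0, return the profile of the empty set (nothing if infeasible)
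2  compute the decomposition of Lemma 7
3  for each bag X and each colouring of X in the family do
4      for each small region W do
5          compute g_W by Lemma 6, calling Table(., floor(k/2))
6      compute the polynomial (7) by Lemma 4
7      record the profiles of its admissible monomials
8  return all recorded profiles
```

FIGURE 1. Computing a $k$-complete table.

**Lemma 8.** *The procedure returns a $k$-complete table.*

*Proof.* We use induction on $k$, the case $k=0$ being clear.

*Every recorded profile belongs to a division.* A term of (7) chooses a set $J$ and a division of $H_W$ for each small $W$ with $J_W\subseteq J$. Call these regions *used*. Delete $J$ and the sets chosen in the used regions. Form one *central part* from the green nodes, the blue nodes outside $J$, the unused regions, and the nodes in the parts of the ports $*$. Keep all other chosen parts.

Every neighbour of a used region is green or lies in $J$, so no edge joins two parts. Admissibility says that every red port lies in a used region, so the central part contains no red port. It contains at most one green port and exactly $n-\ell$ non-port nodes. We thus have a division with the recorded profile.

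*The profile of every feasible $S$ with $|S|\le k$ is recorded.* By the usual centroid argument, some bag $X$ has at most $k/2$ nodes of $S$ in each component of $H-X$.

If $|X|>3q$, then some component $C^*$ of $H-S$ satisfies $|X\setminus C^*|\le q$. Otherwise Lemma 7 gives $|X\cap(C\cup S)|\le q$ for every component $C$. Add components to $S$ one at a time until the union first contains more than $q$ nodes of $X$. It then contains at most $2q$ of them, and more than $q$ remain outside. This contradicts Lemma 7. If $|X|\le3q$, put $C^*=\emptyset$. In both cases $|X\setminus C^*|\le3q$.

Put $U=X\setminus(C^*\cup S)$. Let $M$ consist of $X\setminus C^*$, the ports, and the neighbours of all components of $H-X$ that meet $S$. Then $|M|\le q'$. So the family contains a colouring in which $U$ is red, $S\cap X$ is blue and $M\cap C^*$ is green. It is not discarded, because $S$ is feasible. We consider this colouring and $J=S\cap X$.

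Let $U^+$ be the union of $U$ and the components of $H-X$ that meet $S$ or are adjacent to $U$. Then
$$N(U^+)\subseteq M\setminus U.$$
Indeed, a node of $U$ has no neighbour in $C^*$. Neither does a component of $H-X$ that avoids $S$ and is adjacent to $U$. The components that meet $S$ have their neighbours in $M$ by definition.

All nodes of $M\setminus U$ are green or blue. Hence a region $W$ that meets $S\cup U$ lies in $U^+$ and satisfies $N[W]\cap X\subseteq M$. Such a region is small and has $J_W\subseteq J$, so it is used. In particular, every red port lies in a used region.

An unused region therefore avoids $S\cup U$. If it is not small, it contains a node of $X$. If it is small, it has a blue neighbour outside $S$. In either case this node lies in $X\setminus(S\cup U)\subseteq C^*$, and so the whole region lies in $C^*$.

For a used region $W$, the set $S\cap W$ is feasible in $H_W$. This holds because $S$ is feasible, all green nodes lie in $C^*$, and no red port does. The components of $H_W-Z_0$ are components of $H-X$, so Lemma 6 supplies the profile of $S\cap W$.

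Choose these profiles in (7). Every part other than the central one is then a component of $H-S$. The central part is a union of components contained in $C^*$, so it is $C^*$ or empty. The resulting profile is that of $S$. Its monomial is admissible, and it occurs in $\Phi$ because all coefficients are nonnegative. ∎

We can now prove the main result.

**Theorem 3.** *For every fixed $k\ge2$, the CNP can be solved deterministically on all graphs in time $O(n^{\omega k/6+O(\log k)})$. Hence*
$$\frac{\kappa(k)}2\le e(k)\le\frac{\omega k}6+O(\log k),$$
*and under the $k$-Clique Hypothesis $e(k)/k\to\omega/6$.*

*Proof.* We first show how to compute (7). Factor out the regions with $J_W=\emptyset$, and fix $j=|J|$. For each nonempty $I\subseteq\{1,\dots,j\}$, define a function $h_I$ on $I$-tuples of blue nodes. On a tuple with distinct entries, $h_I$ is the product of $g_W$ over the small regions for which $J_W$ is exactly the set of entries. On a tuple with a repeated entry, $h_I$ is 0 if $|I|=2$ and 1 otherwise.

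The sum of $\prod_Ih_I$ over all $j$-tuples counts the product belonging to each $J$ exactly $j!$ times. There are $O(n)$ regions, so each $h_I-1$ is nonzero on $O(n)$ tuples. Writing $h_I=1+(h_I-1)$ and expanding gives a constant number of sums to which Lemma 4 applies with $m=O(n)$.

All polynomials involved have six indeterminates, degree $O(n^2)$, and coefficients with $O(n^{O(1)})$ bits. Each arithmetic operation therefore takes $O(n^{O(1)})$ time.

There are polynomially many bags, colourings and regions. Lemmas 4, 6 and 8, together with $\omega/6\ge1/3$, give
$$T_k(n)=O\Big(n^{O(1)}\big(T_{\lfloor k/2\rfloor}(n)+n^{\omega k/6+O(\log(k+2))}\big)\Big).$$
The recursion has depth $O(\log k)$, so $T_k(n)=O(n^{\omega k/6+O(\log k)})$.

Add two isolated ports to $G$ and compute a $k$-complete table. Take the least cost among the profiles with at most $k$ deletions and both port sizes zero. Any division with such a profile and with deleted set $S$ costs at least $f(S)$, and the table contains the profile of an optimal set. So this least cost is the optimum.

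An optimal set is recovered with $O(kn)$ further calls, by testing which node can be deleted next without changing the optimum. The lower bound is Theorem 1. ∎

## 4. GRAPHS OF BOUNDED WIDTH

We now match Theorem 2 up to an additive constant in the exponent. A *$w$-expression* builds a graph whose nodes carry $w$ labels. It uses four operations: creating a node, taking a disjoint union, renaming a label, and joining all nodes of one label to all nodes of another. The clique-width is the least $w$ for which an expression exists. As usual, we assume that redundant operations have been removed, so that $O(n)$ remain. We guess which labels will still receive edges, an idea used for other problems in [9].

**Theorem 4.** *For every fixed $w$, and with $k$ part of the input, the CNP can be solved in time $O(n^{w+5})$ on graphs given with a $w$-expression, and in time $O(n^{w+6})$ on graphs of treewidth at most $w$.*

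*Proof.* A *state* declares each label empty, open or closed, and partitions the open labels into groups. It also records a size for each group, a number $s$ and a cost $y$.

We maintain the invariant that each state is realized by a division, without ports, of the current graph with $s$ deleted nodes. In this division the empty labels have no surviving node. Each group has its own part, which has the recorded size and contains all survivors with labels in the group. The other parts have total cost $y$.

Two groups can be *merged* by uniting their parts. An open label can be *closed* by removing it from its group. If the group loses its last label, the number of pairs in its part is added to $y$. We allow any labels to be closed after each of the following steps.

- A new node is either deleted, or forms an open group of size one.
- At a disjoint union, reject a pair of states if some label is open in one and closed in the other. Otherwise merge groups that share a label, and add the values of $s$ and of $y$.
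- When one label is renamed to another, reject if one of the two is open and the other closed. Otherwise identify them, merging their groups if both are open.
- When two labels are joined, do nothing if one is empty. Otherwise require both to be open, and merge their groups.

Each step preserves the invariant. So a final state with no open label has $y\ge f(S)$ for some $S$ of size $s$.

Conversely, fix $S$. Keep a nonempty label open exactly as long as a later operation will join its survivors to a survivor. No step rejects, since nodes with the same label undergo the same later operations. The survivors of an open label have a common neighbour in $G-S$. Hence only parts within one component of $G-S$ are ever merged, and the final cost is at most $f(S)$. The least final cost with $s\le k$ is therefore the optimum.

There are $O(n^{w+3})$ states. At a union, fix the label statuses and groups on both sides, which can be done in constantly many ways. Express the size vectors of each side in terms of the merged groups. Combining the two sides is then a sumset computation in a box with $O(n^{w+3})$ points. The fast Fourier transform performs it in $O(n^{w+3}\log^{O(1)}n)$ time. The $O(n)$ operations, and the backtracking that recovers $S$, thus take $O(n^{w+5})$ time.

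For treewidth, compute a nice tree decomposition [7] with an empty root bag. Use the at most $w+1$ nodes of a bag as labels, each either deleted or open. When a surviving node is introduced, merge its group with those of its surviving neighbours in the bag. Count a node, in $s$ or in the size of its group, only when it is forgotten, and then close its label if it survives. At a join, combine states that delete the same bag nodes as at a union. The same argument applies, with sizes that exclude the bag nodes and with one more coordinate. ∎

A path decomposition of width $w$ gives a $(w+2)$-expression, with one label for each bag node and one for the forgotten nodes. By Theorem 2, the exponent for $w$-expressions is therefore at least $w-15$ under the pw-SETH.

## 5. CONCLUSION

We have refined the NP-completeness of the CRITICAL NODE PROBLEM into two tight statements. Under the $k$-Clique Hypothesis, the exponent for budget $k$ is $(\omega/6+o(1))k$. Under the pw-SETH, the exponent for treewidth $w$, or for a given $w$-expression, is $w$ up to an additive constant. The upper bounds are unconditional, and both lower bounds hold on sparse graphs.

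The constants in Theorem 3 grow very quickly with $k$, and we make no claim of practical efficiency. It remains open whether the term $O(\log k)$ can be replaced by a constant, and what the exponent for budget $k$ is on graphs of bounded degree.
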